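# The Limit of Concavity for the Component Commonality Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far the log-concavity of demand can be relaxed in the component commonality problem of Kannan, Mount and Tayur. Let the demand for $m$ products have density $V^{-a}$ with $V$ convex, and let the service level be at least $1/2$. The feasible set is known to be convex when $a\ge m$. We show that the computational threshold is $a=m-1$. For $a\ge m-1$, although the feasible set can be nonconvex, a sampling algorithm comes within a factor $1+\epsilon$ of the least cost and within $\eta$ of the service level, in time polynomial in $\log(1/\epsilon)$, $1/\eta$ and the size of the instance. For every fixed $m\ge4$ and $a<m-1$, no algorithm does this in time polynomial in $1/\epsilon$, $1/\eta$ and the size, unless the randomized Exponential Time Hypothesis fails.

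## 1 INTRODUCTION.

This paper proves a lower bound, and gives a matching algorithm, for the problem that motivated the random walk of Kannan, Mount and Tayur [9]. Their method needs the demand distribution to make the feasible set convex. We find the weakest power-concavity of the demand density under which polynomial time approximation remains possible by any method.

In the Component Commonality (CC) problem, $m$ products are built from $n$ components according to a nonnegative $n\times m$ matrix $U$. The demand $d\in\mathbb R^m_+$ has density $h$. A stock $q$ of components covers the demand with probability
$$g(q)=\Pr(Ud\le q).$$
Given costs $c>0$ and a service level $\gamma\in[1/2,1)$, the problem is to attain
$$\mathrm{OPT}=\min\{c\cdot q:\ g(q)\ge\gamma\}.$$

Say that $h$ has *exponent* $a>0$ if $h=V^{-a}$ for a convex $V:\mathbb R^m\to(0,\infty]$. This is $s$-concavity with $s=-1/a$, and it becomes weaker as $a$ decreases. A log-concave density has every exponent, and a density with any exponent is quasi-concave.

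Previous guarantees rest on convexity. By the work of Prékopa [15], Borell [2] and Brascamp and Lieb [3], the feasible set is convex if $h$ has exponent $m$. For convex bodies, the $n^7$ dependence of [9] has since been reduced to $\tilde O(n^2)$ membership queries [12], which is nearly optimal [17]. Convexity is also known at high service levels for certain structured distributions (see [11]). At the other extreme, the problem is NP-hard for arbitrary discrete demand [9]. Quasi-concavity of the density is suggested in [9] as a sufficient hypothesis. That is correct for quasi-concave *measures*, which correspond to exponent $m$, but our results show that it fails for densities. We know of no earlier approximation scheme or hardness result for the densities of a given exponent $a<m$.

The closest earlier result concerns sampling. Chandrasekaran, Deshpande and Vempala [4] showed that isoperimetry holds at exponent $m-1$ and fails below it, using a power of a linear function on a cone. Our construction starts from a similar density. One bottleneck does not make optimization hard, however, and the work lies in making arbitrarily many of them interact in four dimensions. The use of Clique to rule out polynomial dependence on accuracy follows Knauer, König and Werner [10], who treated norm maximization.

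## 2 OUTLINE AND MAIN RESULTS.

An algorithm may draw independent samples of $d$. It receives $U,c,\gamma$, a feasible point $q^f$, and a bound $\nu\ge c\cdot q^f/\mathrm{OPT}$. It also receives a scale parameter $b\ge1$ such that the demand $d_1$ for the first product has density at most $2^b$ and $\Pr(d_1>2^b)\le1/4$.

Samples cannot certify an exact service level, so we allow the usual slack [13]. For $0<\epsilon,\eta\le1$, an *$(\epsilon,\eta)$-solution* is a $q$ with
$$c\cdot q\le(1+\epsilon)\mathrm{OPT},\qquad g(q)\ge\gamma-\eta .$$
An *approximation scheme* finds one with probability at least $3/4$, in time polynomial in the input length, $b$, $\nu$, $1/\epsilon$ and $1/\eta$.

**Theorem 1** *Fix $m\ge4$ and $0<a<m-1$. Suppose CC has an approximation scheme for $m$ products and densities of exponent $a$. Then there is a constant $C$ such that, for every $r$, a bounded-error randomized algorithm decides in time $O_r(N^C)$ whether an $N$-vertex graph has an $r$-clique.*

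This conclusion contradicts the randomized Exponential Time Hypothesis, by the standard reduction to Clique [5].

**Theorem 2** *For $m\ge2$ and densities of exponent $m-1$, an $(\epsilon,\eta)$-solution can be found with probability $1-\kappa$. The number of samples and arithmetic operations is polynomial in $n$, $m$, $b$, $1/\eta$, $\log(\nu/\epsilon)$ and $\log(1/\kappa)$.*

Under that hypothesis, then, for each $m\ge4$ a scheme exists exactly when $a\ge m-1$. The lower bound uses polynomially small $\epsilon$ and $\eta$ and a service level near one. It does not address fixed accuracy, exact membership oracles, or $m\le3$.

We first describe the lower bound. Below exponent $m-1$, the density of the demand for a component can dip and rise again. We arrange this for $n$ components at once, and then adjust the density so that each component can profitably be stocked only at prescribed levels. In four dimensions every two facets of a polytope can meet. The mass placed where they meet lets us prescribe a quadratic interaction among the stock levels, and this interaction checks for a clique.

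At exponent $m-1$ no such construction is possible, because the feasible region is essentially a one-parameter union of convex sets. The algorithm searches over the parameter.

Section 3 collects two tools. Sections 4 and 5 build the polytope and the density, and Section 6 proves Theorem 1. Section 7 proves Theorem 2. The appendices contain a nonconvex example and an optimization subroutine.

## 3 GENERAL REMARKS.

**Lemma 1** *Let $h$ have exponent $a$, let $\psi$ be positive and concave on $\{h>0\}$, and let $0<\delta<a$. Then $h\psi^\delta$ has exponent $a-\delta$.*

**Proof** With $p=a/(a-\delta)>1$ we have $h\psi^\delta=(V^p\psi^{1-p})^{-(a-\delta)}$. The function $(s,t)\mapsto s^pt^{1-p}$ is convex, increasing in $s$ and decreasing in $t$. So $V^p\psi^{1-p}$ is convex. □

It will be convenient to allow negative coefficients. Suppose $h$ has bounded support in the nonnegative orthant, and $Y_1,\dots,Y_n$ are affine functions, each with a positive coefficient on one particular coordinate $z$. Replace that coordinate by
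$$z-K\cdot(\text{sum of the other coordinates})+K'.$$
For large $K$, every $Y_l$ has nonnegative coefficients in the new coordinates. For large $K'$, the new coordinate is at least 1 on the support. Exponents are unchanged by affine maps. Hence the constraint $\Pr(Y\le x)\ge\gamma$ is a CC constraint, with $q=x+\text{const}$.

## 4 THE POLYTOPE: VALLEYS AND RIDGES.

Fix $m\ge4$, $a<m-1$, a rational $\delta\in(0,1)$ with $m-1-3\delta\ge a$, and $n\ge3$. Everything in this section depends only on these. Write points as $(y,z,v)$ with $v\in\mathbb R^{m-2}$, and put $|v|=\sum_kv_k$ for $v\ge0$.

For a large integer $L$ let $S=2^L$, $\Delta=4/(\delta L)$ and $R=4S/\Delta$. Define
$$Y_l=-R^{-l}y+2^{-l}z-1+2^lv_1-4^lv_2\qquad(1\le l\le n),$$
$$W_l=-SR^{-l}y+2^{-l}z-(1-\Delta)\qquad(1\le l\le n+1).$$
The $Y_l$ will be the component demands. The $W_l$ will separate them in the plane $v=0$.

### 4.1 Valleys.

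In that plane put $\bar y=R^{-l}y$. On the line $Y_l=t$ we have $2^{-l}z=1+t+\bar y$. The conditions $W_l\le0$ and $W_{l+1}\le0$ cut out of this line the segment
$$y_-(t)=\frac{\Delta+t}{S-1}\ \le\ \bar y\ \le\ \frac{1-2\Delta-t}{1-\Delta/2}=y_+(t).$$
Let $I_l$ be this segment for $t=0$.

*On $I_l$, all $Y_k$ with $k\ne l$ and all $W_k$ with $k\ne l,l+1$ are negative.* Indeed $4/R<\bar y<1$ there. For $k>l$ we have $2^{-k}z<2^{l-k+1}$, which gives the claim because $\Delta<1/2$. For $k=l-j<l$ we have $2^{-k}z<2^{j+1}<R^j\bar y=R^{-k}y$.

Give the plane the weight $z^\delta/y$. The density of $Y_l$ on these segments is then $2^{l(1+\delta)}f(t)$, where
$$f(t)=\int_{y_-(t)}^{y_+(t)}(1+t+\bar y)^\delta\,\frac{d\bar y}{\bar y}.$$

**Lemma 2** *For large $L$,*
$$(f^{-1/\delta})'(0)<0\quad\text{and}\quad(f^{-1/\delta})''(0)<0.\tag{1}$$

**Proof** The function $((1+t+\bar y)^\delta-(1+t)^\delta)/\bar y$ is smooth up to $\bar y=0$. So $f(t)$ equals $(1+t)^\delta\ln(y_+/y_-)$ plus a function whose value and first two derivatives at 0 are bounded independently of $L$. At $t=0$, the function $\ln(y_+/y_-)$ has value $L\ln2+O(\log L)$, derivative $-1/\Delta+O(1)$ and second derivative $1/\Delta^2+O(1)$. Hence
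$$f(0)\sim L\ln 2,\qquad f'(0)\sim\delta L(\ln2-\tfrac14),\qquad f''(0)\sim\delta^2L^2/16 .$$
So $f'>0$ and $ff''>(1+1/\delta)f'^2$ at 0, which is (1). □

We fix such an $L$.

### 4.2 Ridges.

For a polytope $B$ and $x\in\mathbb R^n$, write $P(x)=B\cap\{Y\le x\}$.

**Lemma 3** *There are a rational polytope $B\subset\{y>0,z>0,v\ge0\}$ and $\rho,\sigma>0$ with the following properties.*

*(a) Let $|t|\le\rho$, $v\ge0$ and $|v|\le\rho$. The points of $B$ with this $v$ and with $Y_l=t$ form a nondegenerate segment whose endpoints are affine in $(t,v)$. On it, $Y_k<-\rho$ for all $k\neq l$. The function $f_l(t)=2^l\int z^\delta\,dy/y$, integrated over the segment with $v=0$, satisfies (1).*

*(b) $Y_i+Y_j+Y_k\le-\sigma$ on $B$ for distinct $i,j,k$.*

*(c) For all $i\ne j$, some interior point of $B$ has $Y_i=Y_j=0$ and all other $Y_l<0$.*

*(d) At each point of $P(0)$, the tight constraints have linearly independent normals.*

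**Proof** We find the points for (c) by the argument used for cyclic polytopes. Some nonzero linear combination of $R^{-\tau},2^{-\tau},1,2^\tau,4^\tau$ has double zeros at $\tau=i$ and $\tau=j$. By Descartes' rule for exponential sums, the number of real zeros, with multiplicity, is at most the number of sign changes in the coefficients. So the five coefficients are nonzero and alternate in sign, and there are no other zeros.

Scale the middle coefficient to $-1$. The coefficients are then $-y,z,-1,v_1,-v_2$ with $y,z,v_1,v_2>0$, and the combination is negative except at $i$ and $j$. Its value at $\tau=l$ is $Y_l$. Setting any remaining $v_k$ to 1 gives a point $p^{ij}$ with the required signs.

Define $B$ by
$$1/M\le y,z\le M,\qquad 0\le v_k\le M,\qquad W_l\le M|v|,\qquad Y_i+Y_j+Y_k\le-2\sigma .$$
For large $M$ and small $\sigma$, each $p^{ij}$ satisfies all these constraints strictly. On $I_l$ they are all strict, except for $v\ge0$ and the constraints on $W_l,W_{l+1}$. Continuity and Lemma 2 give (a), and (b) and (c) are immediate.

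Finally, perturb slightly the constant terms of all constraints of $B$ other than $v\ge0$. Properties (a)–(c) persist, with a smaller $\rho$ if necessary. At most two constraints $Y_l\le0$ are tight at once, and their normals together with those of $v\ge0$ are independent. So any dependent set of tight constraints forces a nontrivial linear equation on the perturbed constants. A generic rational perturbation satisfies none of these finitely many equations, which gives (d). □

## 5 THE DENSITY.

Let $w>0$ be small. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the data of Section 4, but not on $w$ or on the graph introduced below.

### 5.1 Controlling the ridges.

Fix a positive $\tau\le\min(\rho/2,\sigma/7)$ and a constant $\theta_0>0$. For numbers $\theta_{kl}\in[\theta_0,1]$ put
$$\Psi=1-\sum_{k<l}(1-\theta_{kl})\Big(1+\frac{Y_k+Y_l}{\tau}\Big)_+^4 .$$
This function is concave and $C^3$.

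Let $\|x\|_\infty\le\rho_1$, where $\rho_1\le\tau$ is a small constant. On $P(x)$ at most one term of the sum is nonzero, since otherwise three of the $Y$'s would exceed $-2\tau$, contrary to (b). Thus $\Psi\ge\theta_0/2$ on $P(x)$ if $\rho_1$ is small enough. Also $\Psi=\theta_{kl}$ on the *ridge* $P(0)\cap\{Y_k=Y_l=0\}$, and $\Psi=1$ on the segments in (a) with $|t|\le\rho_1$. Define
$$h_1=\frac{w\,z^\delta\,\Psi^\delta}{(wy+|v|)^{m-1}},\qquad G(x)=\int_{P(x)}h_1,\qquad\varphi_l(t)=\partial_lG(te_l).$$
As $w\to0$, the mass of $h_1$ collects near the plane $v=0$. Only $O(w)$ of it remains near the ridges.

**Lemma 4** *For small $\rho_1$, the function $G$ is $C^3$ on $[-\rho_1,\rho_1]^n$. As $w\to0$, the following hold uniformly in $\theta$.*

*(i) $\varphi_l\to f_l/(m-2)!$ in $C^2$, and $\varphi_l(0)=\bar\beta_l+O(w)$, where $\bar\beta_l$ does not depend on $\theta$.*

*(ii) For $k\ne l$, $\partial_k\partial_lG(0)=w\theta_{kl}^\delta J_{kl}+O(w^2)$, where $J_{kl}>0$ depends only on $B$ and $\delta$.*

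*(iii) Every third derivative of $G$ involving two different indices is $O(w)$.*

**Proof** By (d), for small $x$ the polytope $P(x)$ has a fixed combinatorial type and vertices affine in $x$. Use a fixed triangulation and pull each simplex back to the standard one. This shows that the integral over $P(x)$ of a $C^3$ function is $C^3$ in $x$, with norm bounded by a constant times the norm of the integrand.

Let $\chi$ be a smooth cutoff, equal to 1 on $[0,\rho/2]$ and to 0 on $[\rho,\infty)$. Split $G=G^{\rm in}+G^{\rm out}$ using the weights $\chi(|v|)$ and $1-\chi(|v|)$. The integrand of $G^{\rm out}$ is $O(w)$ in $C^3$, so $G^{\rm out}$ is too.

By (a), $\partial_lG^{\rm in}$ depends only on $t=x_l$, and not on $\theta$. This gives (iii), and we let $\bar\beta_l=\partial_lG^{\rm in}(0)$. Substituting $v=wu$,
$$\partial_lG^{\rm in}=2^l\int_{u\ge0}\chi(w|u|)\int\frac{z^\delta\,dy}{(y+|u|)^{m-1}}\,du ,$$
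where the inner integral is over the segment in (a) for $(t,wu)$. The inner integral and its first two derivatives in $t$ are $O((1+|u|)^{-(m-1)})$, which is integrable on $\mathbb R_+^{m-2}$. Since
$$\int_{u\ge0}(y+|u|)^{-(m-1)}du=\frac1{(m-2)!\,y},$$
dominated convergence gives (i).

For (ii), use $(Y_k,Y_l,v)$ as coordinates. Then $\partial_k\partial_lG(0)$ is the integral of $h_1$ over the ridge with respect to $dv$, times a constant Jacobian. On the ridge $|v|\ge\rho$, by (a). So (ii) holds with $J_{kl}$ the corresponding integral of $z^\delta|v|^{-(m-1)}$, which is positive by (c). □

### 5.2 Encoding a graph.

Fix $r\ge2$ and let $n=r+\binom r2+1$. Name the components $i$ (for $1\le i\le r$), $ij$ (for $i<j$) and $*$. Given a graph on $\{1,\dots,N\}$ with $N$ large, set
$$w=N^{-14},\qquad\omega=w/N^3 .$$

The allowed levels are $X_i=\{1,\dots,N\}$ and $X_{ij}=\{Nk+k':kk'\text{ is an edge}\}$. The graph has an $r$-clique exactly when one can choose $k_l\in X_l$ for all $l\ne*$ with $k_{ij}=Nk_i+k_j$ for all $i<j$. We penalize other levels by $\pi_*=0$ and
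$$\pi_l(t)=\frac{\omega^3}{N}\Big(1-\sum_{k\in X_l}\big(1-4(t/\omega-k)^2\big)_+^4\Big)\qquad(l\neq *).$$
The bumps have disjoint interiors, so $\pi_l\ge0$ and its $C^3$ norm is $O(1/N)$. We penalize violated equations by the quadratic form
$$D(t)=\frac1{2rN^2}\sum_{i<j}(t_{ij}-Nt_i-t_j)^2 .$$
The entries of its matrix lie in $[-\frac12,\frac12]$. So the form $A(t)=(\sum_lt_l)^2-D(t)$ has entries $A_{kl}\in[\frac12,\frac32]$.

Choose $\theta$ by
$$\theta_{kl}^\delta=2\lambda A_{kl}\bar\beta_k\bar\beta_l/J_{kl}.$$
The $\bar\beta_l$ tend to positive limits. So for a small constant $\lambda>0$ these numbers lie in $[\theta_0,1]$, for a suitable constant $\theta_0$. Now put $\beta_l=\varphi_l(0)$ and
$$T_l(u)=\beta_lu+\lambda wA_{ll}\beta_l^2u^2-\pi_l\big(\beta_l(w-u)\big).$$
Let $\psi_l(u)=1$ for $u\le0$, and $\psi_l(u)=(T_l'(u)/\varphi_l(u))^{1/\delta}$ for $0\le u\le w$. Our unnormalized density is
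$$h=h_1\cdot\big(\min_l\psi_l(Y_l)\big)^\delta\quad\text{on }P(w\mathbf 1),\qquad h=0\ \text{elsewhere}.$$

**Lemma 5** *For large $N$, $h$ has exponent $a$.*

**Proof** The function $\pi_l$ is constant near $\beta_lw$, because $\beta_lN^3>N^2+N+1$. So $T_l'(0)=\beta_l$, and $\psi_l$ is continuous at 0.

On $[0,w]$, the function $T_l'-\beta_l$ has $C^2$ norm $O(1/N)$. By Lemma 4(i), $\psi_l$ therefore differs there from $(f_l(0)/f_l)^{1/\delta}$ by $o(1)$ in $C^2$. By (1), $\psi_l'$ and $\psi_l''$ are negative on $[0,w]$. Hence $\psi_l$ is concave on $(-\infty,w]$, and $\psi_l=1+O(w)$.

The restriction of $(wy+|v|)^{-(m-1)}$ to a polytope has exponent $m-1$. Apply Lemma 1 with $z$, $\Psi$ and $\min_l\psi_l(Y_l)$ in turn. □

Let $F(x)=\int_{Y\le x}h$ and $Z=F(w\mathbf1)$. The integral over $v$ in Lemma 4 shows that $Z=O(1)$, and part (i) shows that $Z=\Omega(1)$. Define the costs and the *saving* by
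$$c_l=\beta_l\Big(1+2\lambda w^2\sum_kA_{kl}\beta_k\Big),\qquad s(x)=c\cdot(w\mathbf1-x).$$

**Lemma 6** *For $x\in[0,w]^n$, put $t_l=\beta_l(w-x_l)$, $s=s(x)$ and $F_0=Z+\sum_l\pi_l(0)$. Then*
$$F(x)=F_0-s+\lambda ws^2-\Big(\lambda wD(t)+\sum_l\pi_l(t_l)\Big)+O(w^4).\tag{2}$$

**Proof** Divide $P(x)$ according to which $Y_l$ are positive. At most two are.

The part where none is positive has mass $G(0)$. The part where only $Y_l$ is positive has mass
$$\int_0^{x_l}\varphi_l\psi_l^\delta=T_l(x_l)-T_l(0).$$
The part where $Y_k$ and $Y_l$ are positive has $h_1$-mass
$$G(x_ke_k+x_le_l)-G(x_ke_k)-G(x_le_l)+G(0)=2\lambda wA_{kl}\beta_k\beta_lx_kx_l+O(w^4),$$
by Lemma 4. This is $O(w^3)$, so the further factor $1+O(w)$ in $h$ changes it by $O(w^4)$.

Add the parts and use $\beta_lx_l=w\beta_l-t_l$:
$$F(x)=\text{const}-\sum_lt_l+\lambda wA(w\beta-t)-\sum_l\pi_l(t_l)+O(w^4).$$
On expanding $A$, the terms linear in $t$ combine to $-s$. Also $\sum_lt_l=s+O(w^3)$, so $A(t)=s^2-D(t)+O(w^4)$. Taking $x=w\mathbf1$ identifies the constant, up to $O(w^4)$. □

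## 6 THE REDUCTION.

Set
$$s_0=2nN^2\omega,\qquad\mu=Nw^4,\qquad\Gamma=F_0-s_0+\lambda ws_0^2-\mu .$$
Note that $s_0=O(w/N)$, and that $1/2\le\Gamma/Z<1$ for large $N$.

**Lemma 7** *Let $N$ be large. If the graph has an $r$-clique, some $x$ has $s(x)=s_0$ and $F(x)\ge\Gamma+\mu/2$. Otherwise no $x\in\mathbb R^n$ has $s(x)\ge s_0-\mu$ and $F(x)\ge\Gamma-\mu$.*

**Proof** Given a clique, take $t_l=\omega k_l$ for $l\ne*$, and choose $t_*\ge0$ to make $s=s_0$. Then $x\in[0,w]^n$ and both penalties in (2) vanish. Since $w^4=o(\mu)$, the first claim follows.

Suppose there is no clique, and that such an $x$ exists. Replacing each $x_l$ by $\min(x_l,w)$ leaves $F$ unchanged and does not reduce the saving. Now raise $x$ toward $w\mathbf1$ until $s=s_0-\mu$, which does not reduce $F$. All $w-x_l$ are then nonnegative and $O(w/N)$, so (2) applies.

**Case 1:** some $t_l/\omega$ with $l\neq *$ is at distance at least $1/(4N)$ from $X_l$. Then
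$$\pi_l(t_l)\ge\frac{\omega^3}{4N^3}=\frac{N\mu}4 .$$

**Case 2:** every such $t_l/\omega$ is within $1/(4N)$ of some $k_l\in X_l$. Some equation $k_{ij}=Nk_i+k_j$ fails, so
$$|t_{ij}-Nt_i-t_j|\ge\omega\Big(1-\frac{N+2}{4N}\Big)\ge\frac\omega2 .$$
Hence $\lambda wD(t)=\Omega(w^3N^{-8})=\Omega(N\mu)$.

In both cases (2) gives $F(x)\le\Gamma+O(\mu)-\Omega(N\mu)<\Gamma-\mu$, a contradiction. □

**Proof of Theorem 1** By Section 3, the density $h/Z$ and the functions $Y_l$ define a CC instance with $m$ products, in which we take $d_1=y$. Let $q^f$ correspond to $x=w\mathbf1$. The last demand coordinate is at least 1, so $\mathrm{OPT}$ is bounded below by a positive constant. Thus $c\cdot q^f$ and $\nu$ are $O(1)$. The variable $y$ is bounded and has bounded density, so $b=O(1)$.

Give the scheme rational numbers within $w^4$ of $c$ and of $\gamma=\Gamma/Z$, and take $\epsilon=\eta=w^4$. Suppose it succeeds. By Lemma 7, its answer has cost at most $c\cdot q^f-s_0+O(w^4)$ if there is a clique, and at least $c\cdot q^f-s_0+\mu-O(w^4)$ if not. Comparing the cost with $c\cdot q^f-s_0+\mu/2$ decides the question.

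It remains to supply the input and the samples. For fixed $r$, the polytope and the constants $\rho,\tau,\lambda,K,K'$ are finitely many rational numbers, which we build into the clique algorithm. The quantities $J_{kl}$, $\bar\beta_l$, $\varphi_l(u)$ and $Z$ are integrals over polytopes of dimension at most $m$. Their integrands have values and Lipschitz constants $O_r(N^{C_1})$, where $C_1$ depends only on $m$. The same holds for $h$ on its support.

Riemann sums therefore compute all these quantities to accuracy $\zeta$. Choosing a grid cell according to its approximate mass, and then a uniform point in it, samples $h/Z$ to total variation $\zeta$. Both tasks take time $O_r((N/\zeta)^{C_2})$, with $C_2$ depending only on $m$. We take $\zeta$ much smaller than $w^4$ and than the reciprocal of the scheme's running time. The degree of the total running time is independent of $r$. □

## 7 THE ALGORITHM AT EXPONENT $m-1$.

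The notation of Sections 4–6 is no longer in use. Rescale so that $c=\mathbf1$ and $c\cdot q^f=1$, and let $q^*$ be optimal.

### 7.1 A union of convex sets.

Write $d=(t,d')$ with $d'\in\mathbb R^{m-1}$, and put
$$f(q,t)=\int h(t,d')\,\mathbf 1\{U(t,d')\le q\}\,dd' .$$
We use the endpoint case of the Borell–Brascamp–Lieb inequality [2, 3]. Let $0<\theta<1$, and let nonnegative measurable functions on $\mathbb R^k$ satisfy
$$u((1-\theta)x+\theta x')^{-1/k}\le(1-\theta)u_0(x)^{-1/k}+\theta u_1(x')^{-1/k}$$
for all $x,x'$. Then $\int u\ge\min(\int u_0,\int u_1)$. With $k=m-1$, this shows that $f$ is jointly quasi-concave in $(q,t)$.

For $\lambda>0$ let $\ell(q,\lambda)$ be the length of the interval $\{t:f(q,t)>\lambda\}$, and let
$$g_\Lambda(q)=\int_0^\Lambda\ell(q,\lambda)\,d\lambda=\int\min(f(q,t),\Lambda)\,dt .$$

**Lemma 8** *The set $\Omega_\Lambda=\{q:\ell(q,\Lambda)>0\}$ is convex. On it, $g_\Lambda$ and every $\ell(\cdot,\lambda)$ with $\lambda\le\Lambda$ are concave.*

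**Proof** The set $\{(q,t):f>\lambda\}$ is convex. So if the intervals at $q$ and $q'$ are nonempty, the interval at a convex combination of $q$ and $q'$ contains the same combination of the two intervals. This proves the claims about $\Omega_\Lambda$ and $\ell$. Integrating over $\lambda$ gives the claim about $g_\Lambda$. □

Consequently $\{g>\gamma\}$ is the union over $\Lambda$ of the convex sets $\{q\in\Omega_\Lambda:g_\Lambda(q)>\gamma\}$. We need only a few values of $\Lambda$. Put $\beta=\eta/(32(2b+3))$.

**Lemma 9** *One of the $O(b/\eta)$ numbers $\Lambda=2^{-b-4}(1+\eta/16)^k\le2^b$, $k=0,1,\dots$, satisfies*
$$\Lambda\,\ell\big(q^*,(1+\eta/16)\Lambda\big)\ge2\beta,\qquad g_\Lambda(q^*)\ge\gamma-\eta/4 .$$

**Proof** Let $E(q,\lambda)=g(q)-g_\lambda(q)$. At $\lambda=2^{-b-3}$ we have $g_\lambda(q^*)\le\frac18+\frac14$, so $E(q^*,\lambda)\ge\frac18$. At $\lambda=2^b$ we have $E=0$. Thus $E(q^*,\lambda_0)=\eta/8$ for some $\lambda_0$ in between.

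Since $\int_{\lambda_0}^{2^b}d\lambda/\lambda<2b+3$, some $\lambda^*\in[\lambda_0,2^b]$ has $\lambda^*\ell(q^*,\lambda^*)\ge4\beta$. Choose $\Lambda$ with $1+\eta/16\le\lambda^*/\Lambda\le(1+\eta/16)^2$. The first inequality follows because $\ell$ is nonincreasing in $\lambda$. For the second,
$$g_\Lambda(q^*)\ge(\Lambda/\lambda^*)\,g_{\lambda^*}(q^*)\ge(1-\eta/8)(\gamma-\eta/8).\qquad\square$$

### 7.2 Testing membership from samples.

Fix $\Lambda$ and an integer $J$. For $0\le j\le J$ let $\lambda_j=(1+j\eta/(16J))\Lambda$ and
$$C_j=\Big\{q:\ \Lambda\,\ell(q,\lambda_j)\ge\Big(1+\frac jJ\Big)\beta,\quad g_\Lambda(q)\ge\gamma-\eta+\frac{j\eta}{2J}\Big\}.$$
These sets are convex by Lemma 8. They are up-monotone (closed under increasing coordinates), and they decrease with $j$. Every point of $C_0$ has $g\ge\gamma-\eta$. For the $\Lambda$ of Lemma 9, $q^*\in C_J$.

The quantity $E$ is an excess mass in the sense of Müller and Sawitzki [14]. Because $f(q,\cdot)$ is quasi-concave, for every $\lambda\ge0$,
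$$E(q,\lambda)=\sup_I\big[\Pr(Ud\le q,\ d_1\in I)-\lambda|I|\big],$$
where $I$ ranges over bounded intervals. The events here are boxes in the vector $(Ud,d_1)$, so they have VC dimension $O(n)$. With probability $1-\kappa$, a sample of size $O((n+\log(1/\kappa))/\zeta^2)$ estimates all their probabilities, and hence all $E(q,\lambda)$, to within $\zeta$ [16]. The empirical supremum is found by trying pairs of sample points as endpoints. We take $\zeta=\eta\beta/(64J^2)$.

For $1\le j\le J$, the number $Q_j=(16J/\eta)\big(E(q,\lambda_{j-1})-E(q,\lambda_j)\big)$ satisfies
$$\Lambda\,\ell(q,\lambda_j)\le Q_j\le\Lambda\,\ell(q,\lambda_{j-1}).$$
We can estimate $Q_j$ to within $\beta/(2J)$, and $g_\Lambda=E(q,0)-E(q,\Lambda)$ to within $\eta/(4J)$. *Test $j$* accepts $q$ if these two estimates are at least $(1+(j-\frac12)/J)\beta$ and $\gamma-\eta+(j-\frac12)\eta/(2J)$, respectively. It accepts every point of $C_j$ and no point outside $C_{j-1}$.

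Such tests are enough. The following is proved in Appendix B.

**Lemma 10** *For $0<\epsilon'\le 1$ there is a $J$, polynomial in $n$ and $\log(2/\epsilon')$, with the following property. Let $C_0\supseteq\dots\supseteq C_J$ be convex and up-monotone, with tests as above. Suppose $C_J$ contains a point $q^*\ge0$ with $\mathbf1\cdot q^*\le1$. Then polynomially many tests and arithmetic operations find a $q$ accepted by test 1 with $\mathbf1\cdot q\le\mathbf1\cdot q^*+9n\epsilon'$.*

**Proof of Theorem 2** Take $\epsilon'=\epsilon/(9n\nu)$ and draw one sample of the size above. For each $\Lambda$ listed in Lemma 9, run Lemma 10 up to its time bound. Return the cheapest output that is accepted by its own test 1. Every accepted output has $g\ge\gamma-\eta$. The correct $\Lambda$ yields cost at most $\mathrm{OPT}+\epsilon/\nu\le(1+\epsilon)\mathrm{OPT}$. □

**Remark** Polynomially many bits suffice. Test points may be rounded down to a fine dyadic grid, since Appendix B has slack for this. The tests then need only $Ud$ rounded up to that grid and $d_1$ to polynomially many bits. The ellipsoids are rounded as in [7].

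## Appendices

## A A Nonconvex Instance

Let $m\ge2$ and $m-1\le a<m$. Put $k=(m-a)/2$ and $\theta=(m-1-k)/(m-1)\in(0,1)$. Take $h$ proportional to $y^{-a}$ on the convex set
$$1\le y\le6^{1/k},\qquad0\le z_1,\dots,z_{m-1}\le y^\theta .$$
Then $h$ has exponent $a$. The density of $y$ is proportional to $y^{k-1}$, so $y^k$ is uniform on $[1,6]$.

The $y$-intervals $[1,4^{1/k}]$ and $[3^{1/k},6^{1/k}]$ each have probability $3/5$. Their average has probability $(M(4,6)-M(1,3))/5$, where $M$ is the power mean of order $1/k>1$. This is less than $3/5$, by the strict Minkowski inequality.

So for some $\gamma\in(1/2,3/5)$, the set $\{x:\Pr(y\le x_1,\,-y\le x_2)\ge\gamma\}$ is nonconvex, with strict inequalities at the three witnessing points. These inequalities persist when $\pm y$ is replaced by $\pm y+\zeta z_1$ for small $\zeta>0$. By Section 3, this is a CC instance with a nonconvex feasible set.

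## B Proof of Lemma 10

We combine the sets into one convex function that can be evaluated to small relative error, and minimize it by the shallow-cut ellipsoid method [7]. (For minimization under additive error, see [1].) Put
$$H=\lceil\ln(12n/\epsilon')\rceil,\qquad A=16n^2H,\qquad\rho=\frac1{10nA^2},\qquad\xi=\rho^2 .$$
Let $J$ be the least integer with $3(1+\xi/2)^{1-J}\le\xi\epsilon'/4$.

**The function.** Let $\tau_j(x)=\inf\{\tau\ge0:x+\tau\mathbf1\in C_j\}$. This function is convex and 1-Lipschitz, and it is at most 3 on the cube $[-2,2]^n$. For $x$ in the cube, bisection with test $j$ finds $\hat\tau_j\geq 0$ such that $x+\hat\tau_j\mathbf1$ is accepted and
$$\tau_{j-1}(x)\le\hat\tau_j\le\tau_j(x)+\xi\epsilon'/4 .$$

For a budget $B\in[0,1]$ define the convex, $2n$-Lipschitz function
$$\Phi(x)=\epsilon'+(\mathbf1\cdot x-B)_++\max_{0\le j<J}(1+\xi/2)^{-j}\tau_j(x).$$
Define $\hat\Phi$ in the same way, with $\hat\tau_{j+1}$ in place of $\tau_j$. By the choice of $J$, on the cube
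$$\epsilon'\le\Phi\le\hat\Phi\le(1+\xi)\Phi\le e^H\epsilon' .$$
If $\hat\Phi(x)\le8\epsilon'$, then $x+\hat\tau_1\mathbf1$ is accepted by test 1 and costs at most $B+8n\epsilon'$. It suffices to find such an $x$ in polynomial time whenever $B\ge\mathbf1\cdot q^*$. Bisection on $B$ to precision $\epsilon'$ then proves the lemma.

**The cuts.** If $B\ge\mathbf1\cdot q^*$, then $\Phi\le2\epsilon'$ on the ball $\mathcal Z$ of radius $\epsilon'/(2n)$ about $q^*$. We maintain an ellipsoid containing $\mathcal Z$, starting with a ball around the cube. In each step, use coordinates in which the ellipsoid is the unit ball.

We will either finish or find a unit vector $e$ with $e\cdot z\le1/(2n)$ on $\mathcal Z$. Such a cut gives a new ellipsoid whose volume is smaller by a factor $1-1/\mathrm{poly}(n)$ [7, Section 3.3]. So we must finish within polynomially many steps.

If the ball of radius $1/(2n)$ is not inside the cube, a facet of the cube supplies $e$. If $\hat\Phi(0)\le8\epsilon'$, we are finished. Otherwise, start at 0 and move between neighbors in the grid $\rho\mathbb Z^n$ as long as a move increases
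$$\ln\hat\Phi(y)-A\|y\|^2$$
by more than $\xi$. Every visited point has $A\|y\|^2\le H$, that is, $\|y\|\le1/(4n)$. So all evaluations are in the cube, and there are at most $H/\xi$ moves.

At the final point $y$ we have $\Phi(y)>4\epsilon'$ and
$$\Phi(y\pm\rho e_i)\le\Phi(y)\exp(\pm2A\rho y_i+A\rho^2+2\xi).$$
The exponent has absolute value at most $A\rho\le1$. Let $p$ be a subgradient of $\Phi$ at $y$. Using $e^u\le1+u+u^2$ for $|u|\le1$, with both choices of sign, we get
$$|p_i/\Phi(y)-2Ay_i|\le2A^2\rho=\frac1{5n}.$$

For $z\in\mathcal Z$, convexity gives $p\cdot(z-y)\le\Phi(z)-\Phi(y)\le-\Phi(y)/2$. Since $\|z-y\|\le2$,
$$2A\,y\cdot(z-y)\le-\tfrac12+\tfrac25<0 .$$
Hence $y\ne0$, and $e=y/\|y\|$ satisfies $e\cdot z<\|y\|\le1/(4n)$ on $\mathcal Z$. □
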